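# Definability and closure ordinals of closed logic programs in hybrid-dynamic quantum logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which subspaces of a Hilbert space occur in least Herbrand models of hybrid-dynamic quantum logic, and how many steps are needed to reach them. Programs are finite sets of Horn clauses over closed propositional symbols, without iteration, quantum negation or quantum implication. We give exact answers for programs with rational constants over a single gate, the shift of $\ell^2(\mathbb Z)$. Programs with linear terms define exactly the $\Pi^1_1$ subspaces, and their largest closure ordinal is $\omega_1^{\mathrm{CK}}$. Programs that may also use the inner product define exactly the $\Sigma^1_1$-inductive subspaces, and their largest closure ordinal is the least $\Sigma^1_1$-reflecting ordinal. We also prove that a von Neumann algebra on a separable space is finite if and only if all linear programs without facts, with gates and measurements in that algebra, reach their least model within $\omega$ steps.

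## 1 Introduction

Găină [7] introduced hybrid-dynamic quantum logic ($\mathsf{HDQL}$) and proposed its Horn clauses as a basis for quantum logic programming. Classical logic programming rests on two facts beyond the existence of least Herbrand models. The least model is reached after $\omega$ rounds of rule application [5], and the relations defined by finite programs are exactly the recursively enumerable ones [2]. In this paper, we determine what replaces these facts when propositions denote closed subspaces.

Two features of $\mathsf{HDQL}$ govern the answer.

1. A closed proposition contains the limits of its Cauchy sequences. A single premise about an infinite superposition can therefore act as infinitely many premises.
2. States are vectors, and the terms that name them may contain inner products. A clause can therefore choose a complex number and impose an exact condition on a norm. We show that this is enough to quantify over the infinite branches of a tree.

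We consider finite programs over closed symbols, without the operators $*$, $\sim$ and $\leadsto$. The main results concern the space $\ell^2(\mathbb Z)$ with the shift as its only gate, and programs whose constants are rational. A subspace is classified by the set of rational balls that meet it.

| Programs | Definable subspaces | Largest closure ordinal |
|---|---|---|
| linear (Theorem 6.4) | exactly the $\Pi^1_1$ ones | $\omega_1^{\mathrm{CK}}$ |
| arbitrary (Theorem 7.3) | exactly the $\Sigma^1_1$-inductive ones | $\sigma^1_1$ |

Here $\sigma^1_1$ is the least $\Sigma^1_1$-reflecting ordinal. Over the shift, one fixed program without variables has a $\Pi^1_1$-complete set of rational atomic consequences. For one fixed program with inner products, even an effective calculus with the $\omega$-rule cannot be both sound and complete.

The bound $\omega$ does survive under a natural condition. For linear programs without facts on a separable space, it holds for all choices of gates and measurements from a von Neumann algebra exactly when that algebra is finite (Theorem 4.1).

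The constructions are layered. We first program the recursively enumerable subspaces, then use limits to reach the $\Pi^1_1$ level, and finally add one rule with inner products.

## 2 Hilbert spaces and inductive definitions

Let $(e_n)$ be the standard basis of $\ell^2(\mathbb Z)$, and let $S$ be the shift, $Se_n=e_{n+1}$. For $A\subseteq\mathbb Z$, the closed span of $\{e_n\mid n\in A\}$ is denoted $\ell^2(A)$. Decidable sets of finite objects are identified with decidable subsets of $\mathbb N$ by computable codings. One such set is $\mathrm{Seq}$, the set of non-empty finite sequences of natural numbers.

A scalar is *rational* if it lies in $\mathbb Q(i)$. A vector is *rational* if it has finite support and rational coordinates. A *ball* is an open ball with rational centre and rational radius, identified with its code. For a closed subspace $V$, let $c(V)$ be the set of balls that meet $V$. We use two elementary properties.

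- A vector $v$ lies in $V$ iff every ball containing $v$ lies in $c(V)$. Hence $V\subseteq V'$ iff $c(V)\subseteq c(V')$.
- If $V$ is the closure of the union of a chain $(V_\alpha)$, then $c(V)=\bigcup_\alpha c(V_\alpha)$.

We say that $V$ belongs to a class of sets of numbers if $c(V)$ does. All classes are lightface.

A monotone operator $\Phi:\mathcal P(\mathbb N)\to\mathcal P(\mathbb N)$ has stages $\Phi^0=\emptyset$ and $\Phi^{\alpha+1}=\Phi(\Phi^\alpha)$, with unions at limits. Its least fixed point is $\Phi^\infty$, and $|\Phi|$ is the least $\alpha$ with $\Phi^\alpha=\Phi^\infty$. The complexity of $\Phi$ is that of the relation $n\in\Phi(A)$. A set is *$\Sigma^1_1$-inductive* if it is many-one reducible to $\Phi^\infty$ for some monotone $\Sigma^1_1$ operator $\Phi$.

We need three classical results.

**Theorem 2.1.**

1. *(Spector [16]; see [10].) If $\Phi$ is monotone and $\Pi^1_1$, then $\Phi^\infty$ is $\Pi^1_1$ and $|\Phi|\le\omega_1^{\mathrm{CK}}$. If $\Phi$ is monotone and arithmetical, and $|\Phi|<\omega_1^{\mathrm{CK}}$, then $\Phi^\infty$ is hyperarithmetical.*
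2. *(See [12, Chapters 4 and 7].) The $\Pi^1_1$ sets and the $\Sigma^1_1$-inductive sets form Spector classes. Thus each class contains the decidable sets and is closed under $\wedge$, $\vee$, number quantifiers and computable substitutions. Every binary relation in the class contains a function with the same domain whose graph is in the class. The second class contains $\Pi^1_1\cup\Sigma^1_1$.*
3. *(Grilliot, Aczel and Richter; see [14].) The supremum of $|\Phi|$ over all monotone $\Sigma^1_1$ operators is $\sigma^1_1$.*

The ordinal $\sigma^1_1$ is a limit of recursively inaccessible ordinals, so it lies far above $\omega_1^{\mathrm{CK}}$; see [1].

## 3 Programs

As in [7], we fix a first-order model $\mathcal W$, consisting of a Hilbert space $H$ with gates and measurements. We work over the signature $\Delta_{\mathcal W}$, which names all vectors and scalars. The scalar operations are the ring operations and conjugation. A measurement with projection $P$ sends $w$ to $Pw/\|Pw\|$, which we read as $0$ when $Pw=0$. All propositional symbols are closed.

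### 3.1 Rules

We write $r(t)$ for $@_t\,r$. A *rule* is a universally quantified sentence
$$r_1(t_1)\wedge\dots\wedge r_n(t_n)\Rightarrow r_0(t_0)\qquad(n\ge0),$$
and a *program* is a finite set of rules. A *fact* is a rule $r(d)$, where $d$ is a vector constant.

Under global satisfaction, every Horn clause of [7] without $*$, $\sim$ and $\leadsto$ is equivalent to a program. To see this, name the current state by a variable and push retrieve inwards.

A term is *linear* if it is built from variables by addition, constant scalars and gates, possibly followed by a word in gates and measurements. Such a term determines a bounded operator $L$, obtained by replacing each measurement by its projection. Its value at $\bar x$ is a positive multiple of $L\bar x$, so inside an atom it may be read as $L\bar x$.

A program is *linear* if each of its rules is a fact or contains only linear terms. It is *propositional* if it consists of facts and clauses
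$$[\mathfrak a_1]r_1\wedge\dots\wedge[\mathfrak a_n]r_n\Rightarrow[\mathfrak a_0]r_0,$$
where the $\mathfrak a_i$ are possibly empty words in gates and measurements. Such a clause is equivalent to a linear rule in one variable.

### 3.2 Stages

An *interpretation* $I$ assigns a closed subspace of $H$ to each symbol of a program $\Gamma$. Let $\mathsf T(I)(r)$ be the closed span of the values of the head terms $t_0$, taken over all rules with head symbol $r$ and all assignments that satisfy their premises in $I$. Define
$$I^0(r)=\{0\},\qquad I^{\alpha+1}=\mathsf T(I^\alpha),\qquad I^\lambda(r)=\overline{\textstyle\bigcup_{\alpha<\lambda}I^\alpha(r)}\quad(\lambda\text{ a limit}).$$
Since $\mathsf T$ is monotone, the stages increase to its least fixed point $I^\infty$. The *closure ordinal* $|\Gamma|$ is the least $\alpha$ with $I^\alpha=I^\infty$. We say that $r$, and also $\Gamma$, *defines* $I^\infty(r)$.

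**Lemma 3.1.** *The interpretation $I^\infty$ is the initial model of $\Gamma$. In particular, $I^\infty(r)=\{w\in H\mid\Gamma\models @_w\,r\}$.*

*Proof.* An interpretation $I$ satisfies $\Gamma$ iff $\mathsf T(I)\subseteq I$, so $I^\infty$ is the least one that does. Any quantum model of $\Gamma$ receives a unique first-order homomorphism $h$ from $\mathcal W$ that respects the constants, and $h$ is a linear isometry. The preimages of the symbols under $h$ are closed subspaces. They satisfy the rules because $h$ commutes with terms. Hence they contain $I^\infty$, so $h$ is a homomorphism of quantum models. ∎

Thus $I^\infty$ is the model $(W^\Gamma,M^\Gamma)$ of [7].

We build programs by repeatedly adding rules whose head symbols are new. This leaves the stages of the old symbols unchanged. The final values of the new symbols are the least solution of the new rules, with the old symbols held at their final values.

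### 3.3 An example

Consider a countable forest $F$. Let $C$ be a bounded operator on $\ell^2(F)$ such that the support of $Ce_s$ is exactly the set of children of $s$. If $t$ is a child of $s$, then $(Cx)_t$ equals $x_s$ times a non-zero constant. Therefore, for every $B\subseteq F$,
$$C^{-1}\big(\ell^2(B)\big)=\ell^2\big(\{s\mid\text{every child of }s\text{ is in }B\}\big).\tag{1}$$
So the rule $r(Cx)\Rightarrow r(x)$, which has one premise, infers a node from its possibly infinitely many children.

## 4 Continuity

A von Neumann algebra is *finite* if all its isometries are unitary. We say that a program is *over* an algebra if its gates and the projections of its measurements belong to that algebra.

**Theorem 4.1.** *Let $\mathcal M$ be a von Neumann algebra on a separable Hilbert space.*

1. *If $\mathcal M$ is finite, then $|\Gamma|\le\omega$ for every linear program $\Gamma$ over $\mathcal M$ without facts.*
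2. *If $\mathcal M$ is not finite, then every countable ordinal is the closure ordinal of the one-clause program $[q;u]r\Rightarrow r$, for some measurement $q$ and gate $u$ in $\mathcal M$.*

*Proof.* [ *$\mathcal M$ finite* ] By induction, every stage is invariant under the unitaries of the commutant of $\mathcal M$, so its projection lies in $\mathcal M$.

We show that $I^\omega$ satisfies each rule. This is clear for a rule without premises. Otherwise, by repeating premises or adding unused variables, assume that the rule has $k$ variables and $k$ premises $r_i(L_i\bar x)$. Let its head be $r_0(L_0\bar x)$.

Let $L\in M_k(\mathcal M)$ have rows $L_1,\dots,L_k$. For $\alpha\le\omega$, let $P_\alpha$ be the projection onto $\bigoplus_i I^\alpha(r_i)$, and let $Q_\alpha$ be the projection onto $\ker(1-P_\alpha)L$.

The operator $(P_\omega-P_n)L$ is injective on the range of $Q_\omega-Q_n$. Indeed, if $\bar x$ is in that range and is sent to $0$, then $L\bar x\in\operatorname{ran}P_n$. This gives $\bar x\in\operatorname{ran}Q_n$, so $\bar x=0$. By polar decomposition, $Q_\omega-Q_n$ is equivalent to a subprojection of $P_\omega-P_n$.

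The algebra $M_k(\mathcal M)$ has a faithful normal finite trace $\tau$ [17, Chapter V]. Hence
$$\tau(Q_\omega-Q_n)\le\tau(P_\omega-P_n)\longrightarrow0,$$
and $Q_n\to Q_\omega$ strongly. Since $L_0(\operatorname{ran}Q_n)\subseteq I^{n+1}(r_0)$, we obtain $L_0(\operatorname{ran}Q_\omega)\subseteq I^\omega(r_0)$.

[ *$\mathcal M$ not finite* ] The Wold decomposition of a non-unitary isometry in $\mathcal M$ gives $H=(\ell^2\otimes H_0)\oplus H_1$ with $H_0\neq0$. Moreover, $\mathcal M$ contains $(a\otimes1)\oplus1$ for every bounded operator $a$ on $\ell^2$. Passing from $u,q$ on $\ell^2$ to these operators turns each stage $V$ into $(V\otimes H_0)\oplus0$. It therefore suffices to work on $\ell^2$.

For $\alpha=0$, take identity operators. For $\alpha>0$, let $F$ consist of the sequences $(n,\beta_1,\dots,\beta_k)$ with $n\in\mathbb N$, $k\ge1$ and $\alpha>\beta_1>\dots>\beta_k$. The children of a node are its one-step extensions, and its *rank* is $\beta_k$.

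Put $Ce_s=0$ if $s$ has rank $0$. Otherwise, let $Ce_s$ be a unit vector whose support is the set of children of $s$. Then $C$ is a partial isometry, and both $\ker C$ and $\ker C^*$ are infinite-dimensional. Hence $C=UP$ for a unitary $U$ and a projection $P$.

Interpret $u$ by $U$ and $q$ by $P$. By (1), the stage $I^\beta(r)$ is spanned by the nodes of rank less than $\beta$. The closure ordinal is therefore $\alpha$. ∎

## 5 Programming with the shift

From now on, $H=\ell^2(\mathbb Z)$, there are no measurements, and the only gate is $u$, interpreted as $S$. **All programs are assumed to be rational**, meaning that their scalar and vector constants are rational.

### 5.1 Relations

It is convenient to allow $k$-ary symbols, which denote closed subspaces of $H^k$. The definitions of Section 3 extend to these *relational programs*. We use the following abbreviations.

- If $V$ has already been defined, we use $t\in V$ as a premise.
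- A symbol without rules defines $\{0\}$, so we use equations between vector terms as premises.
- Suppose that the graph of an operator $L$ on a closed subspace is defined by a symbol $G$. Then $Lt$ stands for a fresh variable $y$, with the additional premise $G(t,y)$. This premise also requires $t$ to lie in the domain of $L$.

These abbreviations preserve linearity. The graph of $S^{-1}$ is defined by the rule $G(Sx,x)$. For $b\ge1$, let $M_b$ be the isometry $e_n\mapsto e_{bn}$. Its graph is defined by the fact $G(e_0,e_0)$ and the two rules $G(x,y)\Leftrightarrow G(Sx,S^by)$.

More generally, a fact $R(\bar d)$ and rules $R(\bar x)\Rightarrow R(L_a\bar x)$, with each $L_a$ bounded and everywhere defined, define the closed span of the orbit of $\bar d$.

**Lemma 5.1.** *If a relational program $\Gamma$ defines $V\subseteq H$, then so does an ordinary program $\Gamma'$ with $|\Gamma'|\ge|\Gamma|$. The translation turns facts into facts and linear rules into linear rules, and adds only facts and linear rules.*

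*Proof.* Let $N\ge2$ bound the arities, and let $r$ define $V$. For $k\le N$, put
$$J_k(x_0,\dots,x_{k-1})=\sum_{j<k}S^jM_Nx_j .$$
Each $J_k$ is an isometry, and $J_N$ is onto $H$. Add to $\Gamma$ the rules for $M_N$ and the rule $r(J_N\bar x)\Rightarrow\mathit{out}(\bar x)$. The arities are still at most $N$, and $\mathit{out}$ defines $J_N^{-1}V$.

For a term $t$, obtain $t'$ by replacing $u$ by $u^N$ and each vector constant $d$ by $M_Nd$. Since $M_N$ is an isometry and $S^NM_N=M_NS$, we have $t'(M_N\bar x)=M_N\,t(\bar x)$ for all vector terms.

Replace each atom $R(t_0,\dots,t_{k-1})$ by $R'(\sum_jS^jt_j')$, with $R'$ unary. For each variable $x$ of a rule, add the premise $\kappa(x)$. Here $\kappa$ defines $M_NH$, by the fact $\kappa(e_0)$ and the rules $\kappa(x)\Leftrightarrow\kappa(S^Nx)$.

When $\kappa$ has its final value, the new rules act on the subspaces $J_kI(R)$ exactly as the old rules act on the subspaces $I(R)$. Hence stage $\alpha$ of $R'$ is contained in $J_kI^\alpha(R)$, and its final value is $J_kI^\infty(R)$. This gives $|\Gamma'|\ge|\Gamma|$, and $\mathit{out}'$ defines $J_NJ_N^{-1}V=V$. ∎

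We use relational programs below without further comment.

### 5.2 Propositional programs

Variables can be eliminated from linear programs at the price of a dilation.

**Lemma 5.2.** *If a linear program $\Gamma$ defines $V\subseteq H$, then for some $N$ a propositional program $\Gamma'$ defines $M_NV$, and $|\Gamma'|\ge|\Gamma|$.*

*Proof.* By Lemma 5.1, assume that all symbols are unary. Let the variables be $x_1,\dots,x_l$, and put $N=l+1$. Identify $H$ with $H\times H^l$ through $J_N$. Then $S^N$ acts as the shift in each component, and $M_NV=V\times0$.

Put $X=H\times0$ and $Y=0\times H^l$. For each linear term $L$ of $\Gamma$, put $G_L=\{(L\bar x,\bar x)\mid\bar x\in H^l\}$. Each of these subspaces is generated under $S^{\pm N}$ by finitely many rational vectors. It is therefore defined by facts and the clauses $g\Leftrightarrow[u^N]g$.

Replace each fact $r(d)$ by $r(M_Nd)$. Replace each rule with premises $r_i(L_i\bar x)$ and head $r_0(L_0\bar x)$ by the inclusion
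$$X\wedge\Big(Y\vee\Big(G_{L_0}\wedge\bigwedge_i\big(X\vee(G_{L_i}\wedge(Y\vee r_i))\big)\Big)\Big)\ \subseteq\ r_0,$$
where $\vee$ denotes the closed sum.

If $r_i$ has the value $V_i\times0$, then the $i$-th inner conjunct has the value $H\times L_i^{-1}V_i$. So the left side equals $\overline{L_0\big(\bigcap_iL_i^{-1}V_i\big)}\times0$, which is the contribution of the original rule to $\mathsf T$.

Finally, replace each join $a\vee b$ by a fresh symbol $s$ with clauses $a\Rightarrow s$ and $b\Rightarrow s$. By induction, stage $\alpha$ of an original symbol $r$ is contained in $I^\alpha(r)\times0$, and stage $\alpha$ of a fresh symbol is contained in the value of its expression at these subspaces. The least model satisfies the displayed inclusions, so the final value of $r$ is $I^\infty(r)\times0$. Both claims follow. ∎

### 5.3 Enumerable subspaces

**Lemma 5.3.** *If $A\subseteq\mathbb N$ is recursively enumerable, then a linear program defines $\ell^2(A)$.*

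*Proof.* We use the coding of register machines due to Minsky and Conway [4]. It gives positive integers $N$ and $a_j,b_j$, for $1\le j\le N$, such that the map
$$g(Nn+j)=a_jn+b_j\qquad(n\ge0)$$
has the following property: $m\in A$ iff the orbit of $2^{m+1}$ contains $1$.

To recall the coding, take a machine that halts exactly on $A$, with empty registers. Assign a prime to each register and to each instruction, using $2$ for the input register. Code a configuration by the prime of its instruction times the prime powers given by the registers. An initial step replaces one factor $2$ by the prime of the first instruction, and a final step removes the halting prime. Each step multiplies the code by a positive rational that depends only on its residue modulo the product $N$ of these primes.

The space $\ell^2(\mathbb N)$ is spanned by the orbit of $e_0$ under $S$. Take the fact $p(e_1)$ and the rules
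$$x\in\ell^2(\mathbb N)\wedge p(S^{b_j}M_{a_j}x)\Rightarrow p(S^jM_Nx)\qquad(1\le j\le N).$$
Let $B$ be the set of positive integers whose orbit contains $1$. Comparing supports shows that $\ell^2(B)$ satisfies these rules. Each $e_n$ with $n\in B$ is derived in finitely many steps. So $p$ defines $\ell^2(B)$.

The graph of the isometry $e_m\mapsto e_{2^{m+1}}$ on $\ell^2(\mathbb N)$ is spanned by the orbit of $(e_0,e_2)$ under $(S,M_2)$. The preimage of $\ell^2(B)$ under this isometry is $\ell^2(A)$, and one more rule defines it. ∎

**Lemma 5.4.** *The closed span of a recursively enumerable set $E\subseteq H^k$ of rational tuples is defined by a linear relational program.*

*Proof.* After scaling, assume that all coordinates in $E$ are Gaussian integers. Let $L_1,\dots,L_p$, with $p=4k$, be the operators on pairs $(z,\bar y)\in H\times H^k$ that replace one component $y_j$ by $Sy_j$, $S^{-1}y_j$, $iy_j$ or $y_j+z$. Each has norm at most $2$.

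A word $w$ over $\{1,\dots,p\}$ sends $(e_0,\bar0)$ to some $(e_0,\bar d_w)$. Every finitely supported tuple with Gaussian integer coordinates is of the form $\bar d_w$.

Let $\#w$ be the number written $w$ in base $p+1$. The map $\#$ is injective, since the digit $0$ is not used. Put $\varepsilon=1/(4p)$. The orbit of $(e_0,e_0,\bar0)$ under the operators $(S^aM_{p+1},\varepsilon L_a)$, for $1\le a\le p$, consists of the tuples
$$\big(e_{\#w},\ \varepsilon^{|w|}e_0,\ \varepsilon^{|w|}\bar d_w\big).$$
We have $\sum_w\varepsilon^{|w|}\|(e_0,\bar d_w)\|\le\sum_n(2p\varepsilon)^n<\infty$. Hence the closed span $G$ of this orbit is the graph of a bounded operator.

The set $A=\{\#w\mid\bar d_w\in E\}$ is recursively enumerable. By Lemma 5.3 we may form the rule
$$x\in\ell^2(A)\wedge G(x,z,\bar y)\Rightarrow R(\bar y),$$
which defines the closed span of $E$. ∎

Call a bounded operator $L:\ell^2(A)\to H$ *explicit* if $A$ is decidable and $n\mapsto Le_n$ is a computable map into the rational vectors. Its graph is the closed span of the pairs $(e_n,Le_n)$. By Lemma 5.4, explicit operators may be used in linear programs.

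## 6 Linear level

For an interpretation $I$, put $c(I)=\{(r,b)\mid b\in c(I(r))\}$. We begin with the upper bound.

**Lemma 6.1.** *If $\Gamma$ is linear, then $c(I^\infty)$ is $\Pi^1_1$ and $|\Gamma|\le\omega_1^{\mathrm{CK}}$.*

*Proof.* Represent an interpretation by the vectors $p_{r,n}=P_re_n$, where $P_r$ is the projection onto $I(r)$. Each vector is given by a rapidly converging sequence of rational vectors. A family represents an interpretation iff $\langle p_{r,m}\mid p_{r,n}\rangle=\langle e_m\mid p_{r,n}\rangle$ for all $r,m,n$. This condition is arithmetical, and $c(I)$ is arithmetical in the representation.

The set $c(\mathsf T(I))$ is also arithmetical in the representation. The solutions of the premises $r_i(L_i\bar x)$ of a rule form the kernel of the positive operator
$$B=\sum_iL_i^*(1-P_{r_i})L_i .$$
Fix a rational $\gamma>\sum_i\|L_i\|^2$. The projection $Q$ onto $\ker B$ is the strong limit of $(1-B/\gamma)^n$. Thus, for rational $\bar d$, the vector $L_0Q\bar d$ is the limit of a sequence computable from the representation, uniformly in $\bar d$. A ball meets $\mathsf T(I)(r)$ iff it contains a finite sum of such vectors and of rational multiples of facts, all belonging to rules with head $r$. This is an arithmetical condition.

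Now define
$$\Phi(A)=\bigcap\{c(\mathsf T(I))\mid A\subseteq c(I)\}.$$
This operator is monotone and $\Pi^1_1$. Since $\mathsf T$ is monotone, $\Phi(\emptyset)=c(I^1)$ and $\Phi(c(I))=c(\mathsf T(I))$. Hence $\Phi^\alpha=c(I^\alpha)$ for all $\alpha\ge1$, and Theorem 2.1(1) applies. ∎

For the lower bound, consider the explicit isometries $Fe_s=e_{s0}$ and $Re_{sj}=e_{s(j+1)}$ of $\ell^2(\mathrm{Seq})$. In the second formula, $s$ may be empty. Put $C=(1-\tfrac23R)^{-1}F$, so that
$$Ce_s=\sum_{j\in\mathbb N}(2/3)^j\,e_{sj}.$$
The graph of $C$ is given by the equation $y=Fx+\frac23Ry$. So $C$ may be used in linear programs.

**Lemma 6.2.** *If $A\subseteq\mathbb N$ is $\Pi^1_1$, then a linear program $\Gamma$ defines $\ell^2(A)$. If $A$ is not hyperarithmetical, then this program has $|\Gamma|=\omega_1^{\mathrm{CK}}$.*

*Proof.* By Kleene's normal form, there is a decidable $\mathcal T\subseteq\mathrm{Seq}$, closed under non-empty prefixes, such that $m\in A$ iff no infinite branch of $\mathcal T$ starts with $m$. Let
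$$\Phi(B)=\{s\in\mathrm{Seq}\mid s\notin\mathcal T,\text{ or }sj\in B\text{ for all }j\}.$$
Then $\Phi^\infty$ consists of the sequences that lie on no infinite branch of $\mathcal T$. Take the rules
$$x\in\ell^2(\mathrm{Seq}\setminus\mathcal T)\Rightarrow p(x),\qquad p(Cx)\Rightarrow p(x).$$
When the auxiliary symbols have their final values, these rules send $\ell^2(B)$ to $\ell^2(\Phi(B))$, by (1). Hence $p$ defines $\ell^2(\Phi^\infty)$. Its preimage under the explicit isometry $e_m\mapsto e_{(m)}$ is $\ell^2(A)$.

Stage $\alpha$ of $p$ is contained in $\ell^2(\Phi^\alpha)$, so $|\Gamma|\ge|\Phi|$. The last claim now follows from Theorem 2.1(1) and Lemmas 5.1 and 6.1. ∎

The next lemma passes from coordinate subspaces to arbitrary ones. It serves both levels.

**Lemma 6.3.** *Let $\mathcal C$ be the class of $\Pi^1_1$ sets or the class of $\Sigma^1_1$-inductive sets, and let $c(V)\in\mathcal C$. There are $A_0,A_1\in\mathcal C$ such that any program defining $\ell^2(A_0)$ and $\ell^2(A_1)$ extends, by facts and linear rules, to a program defining $V$.*

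*Proof.* [ *A dense family* ] Say that a ball $(d',\varepsilon')$ *refines* a ball $(d,\varepsilon)$ if $\varepsilon'\le\varepsilon/2$ and $\|d-d'\|+\varepsilon'<\varepsilon$. This relation is decidable, and every ball in $c(V)$ has a refinement in $c(V)$. By Theorem 2.1(2), some function $f:c(V)\to c(V)$ with graph in $\mathcal C$ chooses such refinements.

Let $G\in\mathcal C$ consist of the balls $(d,\varepsilon)\in c(V)$ with $\|d\|+\varepsilon<1$. For $m\in G$, the centres of the balls $f^n(m)$ converge to a vector $v_m$, which lies in $V$ and in the ball $m$. The vectors $v_m$ therefore form a dense subset of the open unit ball of $V$.

[ *Digits* ] Let $(b_j)_{j\in\mathbb N}$ be a computable list, without repetitions, of the vectors $\pm e_n$ and $\pm ie_n$. Then
$$v_m=\sum_ja_{mj}b_j,\qquad a_{mj}=\max\big(0,\operatorname{Re}\langle b_j\mid v_m\rangle\big)\in[0,1).$$
For $\beta\in\{0,1\}$, put
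$$A_\beta=\{(m,j,k)\in\mathrm{Seq}\mid m\in G\text{ and }\lfloor2^{k+1}a_{mj}\rfloor\equiv\beta\ (\mathrm{mod}\ 2)\}.$$
The condition on the digit is arithmetical in the relation $f^n(m)=m'$, which lies in $\mathcal C$. For $m\in G$, the negation of this relation is equivalent to $\exists m''\neq m'\cdot f^n(m)=m''$. All its occurrences can thus be made positive, and $A_0,A_1\in\mathcal C$ by Theorem 2.1(2).

[ *The rule* ] Let $Ke_n=2^{-j(n)}e_n$, where $j(n)$ is the largest $j$ with $b_j\in\mathbb Ce_n$. Then $K$ is explicit and injective, and $\|Kb_j\|\le2^{-j}$. Put
$$\Theta e_{(m,j,k)}=2^{-m-k-1}(3/2)^{j+k}Kb_j .$$
This vector has norm at most $2^{-m}(3/4)^{j+k}$. These bounds are summable, so $\Theta$ is explicit. Add the rule
$$z_0\in\ell^2(A_0)\wedge z_1\in\ell^2(A_1)\wedge z_0+z_1=C^2x\wedge Ky=\Theta z_1\ \Rightarrow\ r(y).$$

The coordinate of $C^2x$ at $sjk$ is $(2/3)^{j+k}x_s$, and $A_0,A_1$ partition $G\times\mathbb N\times\mathbb N$. Hence the first three premises can be satisfied exactly when $x=\sum_{m\in G}x_me_{(m)}$. In that case $z_1$ is the projection of $C^2x$ onto $\ell^2(A_1)$, so
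$$\Theta z_1=\sum_{(m,j,k)\in A_1}x_m2^{-m}2^{-k-1}Kb_j=K\sum_{m\in G}2^{-m}x_mv_m .$$
Since $K$ is injective, the derived vectors are exactly the sums $y=\sum_{m\in G}2^{-m}x_mv_m$. They lie in $V$ and include every $v_m$. Thus $r$ defines $V$. ∎

**Theorem 6.4.** *Over the shift, a closed subspace $V\subseteq\ell^2(\mathbb Z)$ is defined by a rational linear program iff $c(V)$ is $\Pi^1_1$. The largest closure ordinal of such a program is $\omega_1^{\mathrm{CK}}$, and a propositional program attains it.*

*Proof.* Lemma 6.1 gives the upper bounds. Lemmas 6.2, 6.3 and 5.1 show that every $\Pi^1_1$ subspace is defined. For the last claim, apply Lemmas 6.2 and 5.2 to a $\Pi^1_1$-complete set. ∎

The shift generates an abelian, and hence finite, von Neumann algebra. Theorem 6.4 therefore shows that facts cannot be allowed in Theorem 4.1(1).

## 7 Upper level

We now allow inner products. A scalar equation $a=b$ can be used as a premise, in the form $(a-b)e_0=0$. The logic has no scalar variables, but $\langle e_0\mid z\rangle$ ranges over $\mathbb C$ as $z$ ranges over $H$.

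For $f\in\mathbb N^{\mathbb N}$, define the *branch vector*
$$\eta_f=\sum_{k\ge1}2^{-k}e_{f\restriction k}\ \in\ \ell^2(\mathrm{Seq}).$$
The main step is to single out these vectors by finitely many premises. An eigenvalue condition excludes superpositions of different branches, and a norm condition excludes finite branches.

**Lemma 7.1.** *There are a linear program and a finite conjunction of atoms $\mathrm{Br}(\eta)$, with further variables, such that $\mathrm{Br}(\eta)$ can be satisfied in the least model iff $\eta$ is a branch vector.*

*Proof.* Let $\mathbb B$ be the set of finite binary words, with empty word $\epsilon$, and put $\lambda_s=\sum_{j<|s|}s_j8^{-j}$. Define explicit operators on $\ell^2(\mathbb B)$ by
$$\Pi e_\epsilon=0,\qquad \Pi e_{s0}=\Pi e_{s1}=2e_s,\qquad \Lambda e_s=\lambda_se_s,\qquad De_s=8^{-|s|}e_s .$$
Let $P$ be the projection onto the span of the words that end in $1$. For $\sigma=(n_1,\dots,n_k)\in\mathrm{Seq}$, put
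$$\hat\sigma=0^{n_1}1\cdots0^{n_k}1,\qquad Ze_\sigma=2^{k-|\hat\sigma|}e_{\hat\sigma}.$$
The operators $P$ and $Z$ are explicit as well. The program defines the graphs of these five operators, and $\mathrm{Br}(\eta)$ is the conjunction of
$$\Pi x=x,\qquad\langle e_\epsilon\mid x\rangle=1,\qquad\lambda x-\Lambda x=Dy,\tag{2}$$
$$Z\eta=Px,\qquad\langle\eta\mid\eta\rangle=1/3,\tag{3}$$
where $\lambda$ abbreviates $\langle e_0\mid z\rangle$.

We claim that (2) can be satisfied exactly by the vectors
$$x=\xi_b:=\sum_{n\ge0}2^{-n}e_{b\restriction n},\qquad b\in\{0,1\}^{\mathbb N}.$$

[ *Every $\xi_b$ is a solution* ] The first two equations are immediate. Take $\lambda=\sum_jb_j8^{-j}$. Then $|\lambda-\lambda_{b\restriction n}|\le\frac87\,8^{-n}$. So $y=\sum_n4^n(\lambda-\lambda_{b\restriction n})e_{b\restriction n}$ is square-summable, and it solves the third equation.

[ *Every solution is some $\xi_b$* ] Put $\mu_s=2^{|s|}x_s$. Equations (2) give
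$$\mu_s=\mu_{s0}+\mu_{s1},\qquad\mu_\epsilon=1,\qquad|\lambda-\lambda_s|\,|\mu_s|\le4^{-|s|}\|y\|.$$
Let $\Omega_s$ be the real interval $[\lambda_s,\lambda_s+\frac87\,8^{-|s|}]$. The intervals $\Omega_{s0}$ and $\Omega_{s1}$ are disjoint subsets of $\Omega_s$.

Suppose that $\lambda$ has distance $\delta>0$ from $\Omega_s$. For each $n\ge|s|$, the number $\mu_s$ is the sum of $\mu_t$ over at most $2^n$ extensions $t$ of length $n$, and each $\lambda_t$ lies in $\Omega_s$. Hence $|\mu_s|\le2^n4^{-n}\|y\|/\delta$ for all such $n$, and $\mu_s=0$.

So at most one word of each length has $\mu_s\ne0$. The values at each length sum to $1$, so there is exactly one such word, and its value is $1$. By additivity these words form a branch $b$, and $x=\xi_b$. This proves the claim.

[ *The norm condition* ] For $x=\xi_b$, the equation $Z\eta=Px$ has exactly one solution. It is $\eta=\sum2^{-|\sigma|}e_\sigma$, where $\sigma$ ranges over the sequences for which $\hat\sigma$ is a prefix of $b$. Since $\sum_{k\ge1}4^{-k}=1/3$, the second equation of (3) holds iff $b$ contains infinitely many ones. This happens iff $b=0^{f(0)}1\,0^{f(1)}1\cdots$ for some $f$, and then $\eta=\eta_f$. ∎

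**Lemma 7.2.** *For every monotone $\Sigma^1_1$ operator $\Phi$ there is a program $\Gamma$, with $|\Gamma|\ge|\Phi|$, that is linear apart from one rule and has the following property. For each $A\subseteq\mathbb N$ that is many-one reducible to $\Phi^\infty$, an extension of $\Gamma$ by facts and linear rules defines $\ell^2(A)$.*

*Proof.* [ *Normal form* ] We first find a computable $h:\mathrm{Seq}\to\mathbb N\cup\{\top,\bot\}$ such that, for all $m$ and $X\subseteq\mathbb N$,
$$m\in\Phi(X)\iff\exists f\,\big(f(0)=m\ \text{ and }\ h(f\restriction k)\in X\cup\{\top\}\text{ for all }k\ge1\big).\tag{4}$$
By monotonicity, $m\in\Phi(X)$ iff $m\in\Phi(Y)$ for some $Y\subseteq X$. By Kleene's normal form, there is a decidable $\rho$ such that
$$m\in\Phi(Y)\iff\exists g\,\forall k\ \rho(m,\chi_Y\restriction k,g\restriction k).$$
Code $m,Y,g$ by $f(0)=m$ and $f(k+1)=2g(k)+\chi_Y(k)$.

A sequence $s=(s_0,\dots,s_k)$ determines the arguments of the $k$-th instance of $\rho$. Put $h(s)=\bot$ if this instance fails. Otherwise, put $h(s)=k-1$ if $k\ge1$ and $s_k$ is odd, and put $h(s)=\top$ in the remaining cases. Then (4) holds.

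[ *The program* ] Let $\mathcal J=(\mathbb N\cup\{\top,\bot\})\times\mathbb N$, and recall that sequences are identified with numbers. Define explicit operators with values in $\ell^2(\mathcal J)$ by
$$R'e_{(a,j)}=e_{(a,j+1)},\qquad Ee_s=e_{(h(s),s)},\qquad Oe_s=\begin{cases}e_{(m,0)}&\text{if }s=(m),\\0&\text{if }|s|>1.\end{cases}$$
Take the rules
$$p(e_{(\top,0)}),\qquad p(x)\Rightarrow p(R'x),\qquad\mathrm{Br}(\eta)\wedge p(E\eta)\Rightarrow p(O\eta).$$
The operator $E$ sends distinct basis vectors to distinct basis vectors. By Lemma 7.1, when the auxiliary symbols have their final values, the rules send $\ell^2(B)$ to $\ell^2(\Psi(B))$, where
$$\Psi(B)=\{(\top,0)\}\cup\{(a,j+1)\mid(a,j)\in B\}\cup\{(f(0),0)\mid(h(f\restriction k),f\restriction k)\in B\text{ for all }k\ge1\}.$$
So $p$ defines $\ell^2(\Psi^\infty)$, and stage $\alpha$ of $p$ is contained in $\ell^2(\Psi^\alpha)$.

[ *Correctness* ] By (4) and induction, $\Psi^\alpha\subseteq(\Phi^\alpha\cup\{\top\})\times\mathbb N$. Conversely, let $X=\{m\in\mathbb N\mid(m,0)\in\Psi^\infty\}$. Then $(X\cup\{\top\})\times\mathbb N\subseteq\Psi^\infty$, so (4) gives $\Phi(X)\subseteq X$, and hence $\Phi^\infty\subseteq X$. Therefore
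$$\Psi^\infty=(\Phi^\infty\cup\{\top\})\times\mathbb N\qquad\text{and}\qquad|\Gamma|\ge|\Psi|\ge|\Phi|.$$
If a computable function $\pi$ reduces $A$ to $\Phi^\infty$, then $\ell^2(A)$ is the preimage of $\ell^2(\Psi^\infty)$ under the explicit isometry $e_n\mapsto e_{(\pi(n),n)}$. ∎

**Theorem 7.3.** *Over the shift, a closed subspace $V\subseteq\ell^2(\mathbb Z)$ is defined by a rational program iff $c(V)$ is $\Sigma^1_1$-inductive. The program can be chosen to be linear apart from one rule. The largest closure ordinal of a rational program is $\sigma^1_1$.*

*Proof.* [ *Upper bounds* ] Fix a program $\Gamma$. For a set $A$ of pairs $(r,b)$, let $A[r]$ consist of $0$ and of the vectors $v$ such that $(r,b)\in A$ for every ball $b$ containing $v$. Then $\emptyset[r]=\{0\}$ and $c(I)[r]=I(r)$.

Put $(r,b)\in\Phi(A)$ if the ball $b$ contains a finite linear combination of head values of rule instances with head symbol $r$, whose premises hold when each symbol $r'$ is read as $A[r']$. The values of terms are computable from the values of their variables, and the relation $v\in A[r']$ is arithmetical. So $\Phi$ is monotone and $\Sigma^1_1$.

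We have $\Phi(\emptyset)=c(I^1)$ and $\Phi(c(I))=c(\mathsf T(I))$. Hence $\Phi^\alpha=c(I^\alpha)$ for $\alpha\ge1$. It follows that $c(I^\infty)$ is $\Sigma^1_1$-inductive, and that $|\Gamma|\le\sigma^1_1$ by Theorem 2.1(3).

[ *Lower bounds* ] Let $(\Phi_e)$ be an effective enumeration of all $\Sigma^1_1$ operators, and put
$$\Phi_*(A)=\{(e,n)\mid n\in\Phi_e(B)\text{ for some }B\text{ with }\{e\}\times B\subseteq A\}.$$
This operator is monotone and $\Sigma^1_1$. Whenever $\Phi_e$ is monotone, the $e$-th column of $\Phi_*^\alpha$ is $\Phi_e^\alpha$. Hence every $\Sigma^1_1$-inductive set reduces to $\Phi_*^\infty$, and $|\Phi_*|=\sigma^1_1$.

Apply Lemma 7.2 to $\Phi_*$. By Lemma 6.3, the resulting program extends by facts and linear rules to a program defining any given $\Sigma^1_1$-inductive subspace. Lemma 5.1 turns this into an ordinary program. Its closure ordinal is at least $\sigma^1_1$, and so equals $\sigma^1_1$. ∎

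**Corollary 7.4.** *For a rational program $\Gamma$ over the shift, let $\mathrm{Cn}(\Gamma)$ be the set of atoms $@_d\,r$, with $d$ rational, that $\Gamma$ entails.*

1. *If $\Gamma$ is linear, then $\mathrm{Cn}(\Gamma)$ is $\Pi^1_1$. It is $\Pi^1_1$-complete for some propositional $\Gamma$.*
2. *In general, $\mathrm{Cn}(\Gamma)$ is $\Sigma^1_1$-inductive. For some $\Gamma$ it is complete for this class, and is then neither $\Pi^1_1$ nor $\Sigma^1_1$.*

*Proof.* By Lemma 3.1, $\Gamma\models @_d\,r$ iff all balls centred at $d$ lie in $c(I^\infty(r))$. This gives the upper bounds. For completeness, define $\ell^2(A)$ for a complete set $A$, using Lemma 6.2 or Lemma 7.2, and ask whether $@_{e_n}r$ is entailed. In the propositional case, apply Lemma 5.2 and use $e_{Nn}$ instead. ∎

An effective calculus with the $\omega$-rule derives a $\Pi^1_1$ set of sentences. By Corollary 7.4(2), no such calculus is sound and complete for rational programs over the shift.

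The Herbrand theorem of [7] turns the entailment of a query into a search for an answer substitution. The last result shows that this search can require very complicated constants.

**Corollary 7.5.** *Over the shift, some rational linear program entails a rational query, containing inner products, for which every answer substitution contains a constant that is not hyperarithmetical.*

*Proof.* By a theorem of Kleene (see [10]), some decidable tree $\mathcal T\subseteq\mathrm{Seq}$ has infinite branches but no hyperarithmetical one. Extend the program of Lemma 7.1 by a definition of $\ell^2(\mathcal T)$, and take as query the existential closure of $\mathrm{Br}(\eta)\wedge\eta\in\ell^2(\mathcal T)$. Translate the program and the query as in Lemma 5.1.

The query holds in the initial model, so it is entailed. In each solution, $\eta$ has the value $M_N\eta_f$ for a branch $f$ of $\mathcal T$, and $f$ is arithmetical in this vector.

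Suppose that an answer substitution had only hyperarithmetical constants. Setting its remaining variables to $0$ would give a hyperarithmetical solution, and hence a hyperarithmetical branch of $\mathcal T$. ∎

## 8 Conclusions

We have characterized the subspaces defined by finite rational programs with closed symbols over the shift. Closure under limits raises their expressive power from the recursively enumerable level to $\Pi^1_1$. The inner product raises it further, to the $\Sigma^1_1$-inductive level. For linear programs without facts on separable spaces, the bound $\omega$ characterizes the finite von Neumann algebras.

The logic and the models $(W^\Gamma,M^\Gamma)$ are due to Găină [7], who does not study their stages or their complexity. In classical logic programming, $\omega_1^{\mathrm{CK}}$ occurs in Blair's analysis of the downward iteration of the consequence operator [3]. Harel and Kozen [8] capture the inductive sets by a language with explicit universal branching. Here the iteration is upward, and every rule has finitely many atomic premises.

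The closest work on Hilbert spaces concerns decision problems. Fritz [6] proves that implications between equations in Hilbert lattices are undecidable, and Herrmann and Ziegler [9] analyse satisfiability in finite dimensions. Neither result characterizes least models. Solovay, Arthan and Harrison [15] show that the first-order theory of real Hilbert spaces with the inner product is decidable, which contrasts with its effect in Section 7.

Several ingredients are borrowed. The trace estimate in Theorem 4.1 is the usual argument for the continuity of projection lattices in finite algebras. Representing operators by their graphs, as in Lemma 5.2, goes back to von Neumann [13]. The ranked forest in Theorem 4.1 parallels the standard construction of abelian groups of prescribed Ulm length. The use of an exact norm condition to encode analytic sets is similar in spirit to Kaufman's work on norm-attaining functionals [11].

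Two questions remain open. Lemma 5.2 yields every $\Pi^1_1$ subspace propositionally only up to a dilation, and we do not know whether the dilation can be removed. It would also be interesting to classify single gates other than the shift by the closure ordinals of their programs.
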